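# Full Expressivity of ReAlE from Unit Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding model for knowledge hypergraphs is fully expressive when it can separate any set of true tuples from the remaining ones. Fatemi, Taslakian, Vazquez and Poole proved this property for their model ReAlE in dimension $\alpha\lambda$, where $\alpha$ is the largest arity and $\lambda\ge1$ is the number of true tuples. We give a short proof based on one fact: two unit vectors have inner product $1$ only when they are equal. The proof needs no encoding of positions, no counting and no error estimates. It recovers the theorem with its exact parameters, and the same argument shows that dimension $2\lambda$ suffices for every arity.

## 1. Introduction

A *knowledge hypergraph* records facts as tuples, such as $lent(ana, ben, bike)$, in which a relation may take any number of entities. An embedding model assigns parameters to the entities and relations and computes a score for each tuple. A basic test of such a model is *full expressivity*: whichever tuples are true, some choice of parameters should score them above all the false ones.

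ReAlE (Fatemi et al., 2021; 2023) cuts each embedding into *windows*, applies a sigmoid in each window, and averages the results. The main theorem about the model says that it is fully expressive with one window per true tuple and with window size equal to the largest arity. The original proof gives every argument position its own coordinate. In the example above, it records in the embedding of $ben$ that $ben$ comes second.

This bookkeeping can be dropped, because a ReAlE relation already has a separate row for each position. Entity embeddings only have to tell entities apart, and distinct unit vectors do that. This paper contains:

1. a *short proof* of the expressivity theorem, covering all arities (including $0$ and $1$) and tuples with repeated entities,
2. a *smaller window size*, $2$ in place of the largest arity, obtained from the same proof, together with an example showing that size $1$ can fail, and
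3. a *joint proof* of the six relational algebra theorems for ReAlE.

## 2. Related Work

Three lines of earlier work bear on our argument.

**Expressivity of embedding models.** For $\lambda\ge1$ true tuples, SimplE is fully expressive on binary relations in dimension $\lambda+1$ (Kazemi & Poole, 2018). For arity up to $\alpha$, HypE and HSimplE are fully expressive in dimension $\alpha\lambda$ (Fatemi et al., 2020). The same holds for RAM with $\alpha$ vectors of dimension $\lambda$ per entity (Liu et al., 2021). These models multiply entity embeddings together, so their proofs do not apply directly to ReAlE.

**The original proof for ReAlE.** The closest work is Appendix A.1 of Fatemi et al. (2021). We keep two of its ideas: one window for each true tuple, and a steep sigmoid. That proof builds position indicators, fixes a tolerance $\epsilon<1/(2+\lambda^2)$, and calibrates weights and biases through $\sigma^{-1}(1-\epsilon)$. It then counts all-zero entity blocks and estimates three kinds of window separately.

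As written, it assumes arities greater than $1$. It also assumes that each window other than a tuple's own has an all-zero block for one of the tuple's entities, which fails when $r(a,b)$ and $r(b,a)$ are both true. Both points can be repaired, and neither arises below. Our comparison is with the arXiv text, as we have not seen the proofs in the journal version. We know of no other proof of the theorem.

**Pattern matching by inner products.** A unit whose weights are a stored pattern is a classical device in associative memories (Lippmann, 1987; Baum et al., 1988). Testing equality with points on a circle is also known. It is the standard reason that the signed identity matrix has sign rank at most three; see Paturi & Simon (1986) and Alon et al. (2016) for this subject.

**Present work.** Our observation is that a ReAlE window can run this equality test in all argument positions at once, using the same coordinates for each. This replaces the position indicators and the counting. A single limit replaces the estimates. No result of the papers above is used in our proofs.

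## 3. Definition and Notation

Let $\mathcal E$ and $\mathcal R$ be finite sets of entities and relations. A relation $r$ has an arity $|r|\ge0$, and $\alpha=\max_{r\in\mathcal R}|r|$. A *tuple* is an expression $r(x_1,\dots,x_{|r|})$ with each $x_i\in\mathcal E$, so there are finitely many tuples. A *ground truth* is a set $\{\tau_0,\dots,\tau_{\lambda-1}\}$ of $\lambda$ tuples. These are *true* and all others are *false*.

A ReAlE model with $n_w\ge1$ windows of size $w\ge1$ has dimension $d=n_ww$. For each window $j=0,\dots,n_w-1$, its parameters are:

- a vector $\mathbf x^j\in[0,1]^w$ for each entity $x$;
- rows $\mathbf r^j[1],\dots,\mathbf r^j[|r|]\in\mathbb R^w$ and a bias $b_r^j\in\mathbb R$ for each relation $r$.

For $t=r(x_1,\dots,x_{|r|})$, the *input* $z_j$ of window $j$ and the *score* $\phi_\theta$ are

$$
z_j(t)=b_r^j+\sum_{i=1}^{|r|}\langle \mathbf x_i^j,\mathbf r^j[i]\rangle,
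\qquad
\phi_\theta(t)=\frac1{n_w}\sum_{j=0}^{n_w-1}\sigma\big(z_j(t)\big).
\tag{1}
$$

This is the scoring function of Fatemi et al. (2021), with the sum over a window's coordinates written as an inner product. The function $\sigma$ is increasing, and the *sigmoid* is the choice $\sigma(z)=1/(1+e^{-z})$.

A model *separates* a ground truth if there is a single threshold with every true tuple scoring above it and every false tuple below it. A *unit vector* is a vector of Euclidean length $1$.

## 4. Proposed Method

We first illustrate the construction on the tuple $lent(ana,ben,bike)$. With one coordinate per entity, a single window cannot pick out this tuple. One of the three entities lies between the other two, and replacing it by one of them does not lower the input.

With two coordinates, we can place the entities on the unit circle, at $(1,0)$, $(0,1)$ and $(3/5,4/5)$. We copy these three vectors into the three rows of $lent$ and take the bias $-3$. A position contributes $1$ if it holds the right entity and less otherwise. The input is therefore $0$ on the stored tuple, $-2$ on $lent(ben,ana,bike)$, and $-1/5$ on $lent(ana,ben,ben)$.

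Scaling up the rows and the bias keeps the sigmoid at $1/2$ on the stored tuple and drives it to $0$ on the others. We build one such window for each true tuple.

## 5. Theoretical Analysis

This section states the results. Their proofs are in Appendix A.

### 5.1 Full Expressivity

**Theorem 1 (Expressivity).** *For every ground truth with $\lambda$ true tuples and every window size $w\ge\min(\alpha,2)$, some ReAlE model with the sigmoid and $n_w=\max(\lambda,1)$ windows separates the ground truth.*

The choice $w=\alpha$ gives $d=\max(\alpha\lambda,\alpha)$ and is Theorem 1 of Fatemi et al. (2021). Their statement writes $n_w=\lambda$; for $\lambda=0$ their values $d=w=\alpha$ give one window, as here. The choice $w=2$ gives $d=\max(2\lambda,2)$ for every arity.

The constant $2$ in Theorem 1 cannot be replaced by $1$.

**Theorem 2 (Window Size).** *For every $\alpha\ge3$, there is a ground truth with $\lambda=1$ that no ReAlE model with $n_w=w=1$ separates.*

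### 5.2 Representing Relational Algebra with ReAlE

The remaining results on ReAlE in Fatemi et al. (2021), their Theorems 3–8, are independent of expressivity. The next statement contains all six.

**Theorem 3 (Relational Algebra).** *Fix an increasing $\sigma$, the entity embeddings, and the parameters of relations $r$ and $s$. For each property below, a new relation $q$ of any given arity $m$ can be parametrized to have that property.*

*(a) (Renaming, selection.) Given a list $y_1,\dots,y_{|s|}$ in which each item is one of the variables $x_1,\dots,x_m$ or a fixed entity, we have for all values of the variables*

$$\phi_\theta(q(x_1,\dots,x_m))=\phi_\theta(s(y_1,\dots,y_{|s|})).$$

*(b) (Projection, set union.) For all entity sequences $\bar x,\bar y,\bar u$ of the appropriate lengths,*

$$\phi_\theta(q(\bar x))\ge\max\big(\phi_\theta(s(\bar y)),\,\phi_\theta(r(\bar u))\big).$$

*(c) (Set difference.) Given an affine function $f$ and a constant $c$ with $f(\sigma(z))=\sigma(cz)$ for all $z$, we have for all such $\bar x,\bar y,\bar u$*

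$$\phi_\theta(q(\bar x))\le\min\big(\phi_\theta(s(\bar y)),\,f(\phi_\theta(r(\bar u)))\big).$$

## 6. Conclusion

ReAlE is fully expressive because one window can store a tuple as a list of unit vectors and recognize it by inner products. Since the plane has as many unit vectors as we need, the window size does not have to grow with the arity. We make no claim that $\lambda$ windows are necessary.

## Appendix A. Theoretical Analysis

Section A.1 contains the whole proof of the expressivity theorem. Sections A.2 and A.3 prove the two supplementary results.

### A.1 Full Expressivity of ReAlE

**Theorem 1 (Expressivity).** *For every ground truth with $\lambda$ true tuples and every window size $w\ge\min(\alpha,2)$, some ReAlE model with the sigmoid and $n_w=\max(\lambda,1)$ windows separates the ground truth.*

**Proof:** If $\lambda=0$, any parameters work with threshold $1$. Otherwise let $K>0$, and build window $j$ from the true tuple $\tau_j=s(a_1,\dots,a_n)$ as follows.

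Give distinct unit vectors in $[0,1]^w$ to the distinct entities of $\tau_j$, and the zero vector to all other entities. There are enough unit vectors: for $w\ge2$ the cube contains a quarter of the unit circle, and for $w=1$ we have $n\le\alpha\le1$. By Cauchy–Schwarz, every entity $x$ satisfies

$$
\langle\mathbf x^j,\mathbf a_i^j\rangle\le1,\quad\text{with equality exactly when }x=a_i.
\tag{2}
$$

Set $\mathbf s^j[i]=K\mathbf a_i^j$ and $b_s^j=-Kn$, so that

$$
z_j(s(x_1,\dots,x_n))=-K\sum_{i=1}^n\big(1-\langle\mathbf x_i^j,\mathbf a_i^j\rangle\big).
$$

Give every other relation zero rows and bias $-K$ in this window, so that its tuples have input $-K$.

Now let $K\to\infty$. By (2), $z_j(\tau_j)=0$, while $z_j(t)\to-\infty$ for every tuple $t\ne\tau_j$. Hence $\phi_\theta(t)$ tends to $\sigma(0)/\lambda=1/(2\lambda)$ if $t$ is true, and to $0$ if $t$ is false. There are finitely many tuples, so for large $K$ the threshold $1/(4\lambda)$ separates them. $\square$

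**Remark (explicit weights).** The theorem does not require a value of $K$, but one is easy to read off. Let $\lambda\ge1$ and $w=\alpha$, and take the unit vectors from the standard basis. Then $z_j(t)\le-K$ whenever $t\ne\tau_j$. With $K=\ln(2\lambda)$, true tuples score at least $1/(2\lambda)$ and false tuples at most $1/(2\lambda+1)$.

For general $K$, adding $K/2$ to every bias gives the bounds $\sigma(K/2)/\lambda$ and $\sigma(-K/2)$. For any $\epsilon>0$ and large $K$, these imply the bounds $(1-\epsilon)/\lambda$ and $\epsilon$ that appear in the original proof.

### A.2 Windows of Size One

**Theorem 2 (Window Size).** *For every $\alpha\ge3$, there is a ground truth with $\lambda=1$ that no ReAlE model with $n_w=w=1$ separates.*

**Proof:** Let the only true tuple be $r(a_1,\dots,a_\alpha)$, with distinct entities. When $n_w=w=1$, entity embeddings and rows are real numbers. Choose distinct indices $h,i,k$ with $\mathbf a_h^0\le\mathbf a_i^0\le\mathbf a_k^0$. In position $i$, replace $a_i$ by $a_k$ if $\mathbf r^0[i]\ge0$, and by $a_h$ otherwise. The resulting tuple is false. Its input, and hence its score, is at least that of the true tuple. $\square$

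### A.3 Representing Relational Algebra with ReAlE

**Proof of Theorem 3:** For (a), substitute the list into (1) and collect terms. Explicitly, let $\mathbf q^j[k]$ be the sum of the rows $\mathbf s^j[i]$ for which $y_i$ is the variable $x_k$. Let $b_q^j$ be $b_s^j$ plus the terms $\langle\mathbf y_i^j,\mathbf s^j[i]\rangle$ for which $y_i$ is a fixed entity. The two tuples then have the same input in every window.

For (b) and (c), choose $M$ such that $|z_j(t)|\le M$ for all $j$ and all tuples $t$ of $r$ or $s$. Give $q$ zero rows.

With all biases equal to $M$, every tuple of $q$ scores $\sigma(M)$. Since $\sigma$ is increasing, this proves (b).

For (c), an affine function commutes with averaging, so

$$
f(\phi_\theta(r(\bar u)))=\frac1{n_w}\sum_{j=0}^{n_w-1}\sigma\big(c\,z_j(r(\bar u))\big).
$$

Put $B=-\max(1,|c|)M$. Both this average and $\phi_\theta(s(\bar y))$ are at least $\sigma(B)$, so setting all biases of $q$ to $B$ proves (c). $\square$

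Constant scores suffice in (b) and (c) because the original statements are one-sided inequalities. The parameters chosen by Fatemi et al. (2021) follow the scores of $r$ and $s$ more closely than those statements require.
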